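# The Price of Privacy in Linear Quadratic Control with Returning Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the regret of a jointly differentially private (JDP) controller for an unknown linear quadratic (LQ) system can be. Chowdhury, Zhou and Shroff obtained a privacy cost of order $H^{3/2}\sqrt{K/\epsilon}$ over $K$ episodes of length $H$, assuming that no user takes part twice. We remove this assumption and determine the minimax regret. If the users spend $M_1\ge M_2\ge\cdots$ steps in the system, then in fixed dimension and up to logarithms it equals $\sqrt{KH}+\sum_{i\le1/\epsilon}\sqrt{M_i}$. Privacy thus costs as much as leaving the $1/\epsilon$ heaviest users to learn alone. In particular, the rate $\sqrt{K/\epsilon}$ can be kept when users return arbitrarily often, and it then cannot be improved. Under pure JDP with $d$ control inputs, the worst-case regret is $\widetilde\Theta(d^{3/2}\sqrt{KH/\epsilon})$ for large $K$, against $d\sqrt{KH}$ without privacy. The lower bound rests on a strong converse for adaptive control.

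## I. Introduction

A personalized service driven by reinforcement learning (RL) learns from one person how to treat the next. Its recommendations can therefore disclose what earlier users told it. *Joint differential privacy* [2], [3], [4] limits this disclosure: whatever one user reports, the actions delivered to all the others must have nearly the same distribution.

Chowdhury, Zhou and Shroff [1] brought this notion to LQ control. Their algorithm, Private-OFU-RL, pays a privacy cost of order $H^{3/2}\sqrt K\ln(1/\delta)^{1/4}/\epsilon^{1/2}$, up to logarithmic and dimension factors. We know of no published lower bound on the cost of privacy in this problem. In related models, similar costs have since been replaced by additive, lower-order ones. Examples are linear MDPs [5] and linear contextual bandits [6], [7], and sharp rates are now known for multi-armed bandits [8].

All of these works assume that every episode brings a new user. However, patients come back for treatment, and a few heavy users may generate most of the data. Privacy for users with many samples has been studied in mean estimation [9], [10]. The work closest to ours is that of Huang et al. [11] on federated linear contextual bandits. There, every client acts in every round, and fingerprinting gives a trade-off between the number of clients and $1/\epsilon$ similar to our equal-load case. These results involve no dynamics. This leads us to ask: *how far can the guarantee of [1] be improved, both in its rate and in the users it protects?*

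We answer with matching bounds.

- First, we prove a strong converse for LQ control with $d$ inputs. A learner without outside help falls below a small multiple of the minimax regret with probability at most $e^{-3d}$.
- We deduce that under pure JDP the first $d/\epsilon$ users gain no more than a constant factor from one another. With returning users, this forces regret $\Omega(d^{3/2}\sqrt{KH/\epsilon})$. The cost of privacy is then multiplicative, however large $K$ is.
- For the unique users of [1], the same argument gives a privacy cost of $\Omega(\sqrt H/\epsilon)$. It gives $\Omega(H/\epsilon)$ for agents that, like Private-OFU-RL, fix their gains for a whole episode.
- Finally, we give a pure JDP algorithm that matches the general lower bound, up to logarithms, for every profile of participation. It establishes tightness but is not computationally efficient.

## II. Preliminaries

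### A. Linear Quadratic Control

An episode has $H\ge2$ steps. The state $x_h\in\mathbb R^n$, control $u_h\in\mathbb R^d$ and cost $c_h$ obey
$$x_{h+1}=Ax_h+Bu_h+w_h,\qquad c_h=x_h^\top Qx_h+u_h^\top Ru_h .$$
The agent knows the positive definite matrices $Q,R$ and observes $x_1,\dots,x_{H+1}$. It does not know $\Theta=[A,B]^\top$. The optimal control is $u_h=K_h(\Theta)x_h$, where $P_{H+1}=0$ and
$$K_h=-(R+B^\top P_{h+1}B)^{-1}B^\top P_{h+1}A,\qquad P_h=Q+A^\top P_{h+1}(A+BK_h).\tag{1}$$

We number the $T=KH$ steps of $K$ episodes by $t$, write $h$ for the position of step $t$ in its episode, and put $z_t=[x_t^\top,u_t^\top]^\top$. The regret $\mathcal R$ is the agent's expected total cost minus that of the optimal policy for the true parameter $\Theta_*$, run from the same starting states. Completing squares gives
$$\mathcal R\ \ge\ \lambda_{\min}(R)\,\mathbb E\sum\nolimits_t\|u_t-K_h(\Theta_*)x_t\|^2.\tag{2}$$

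**Assumption 1 (Boundedness).** There are known positive constants $C_A,C_B,C_w,C_0,\gamma,\mu$ with $C_A+\gamma C_B+C_w\le1$ such that:

- (a) $\Theta_*\in\mathcal S:=\{\Theta:\|\Theta\|_F\le1,\ \|A\|\le C_A,\ \|B\|\le C_B,\ \max_h\|K_h(\Theta)\|\le\gamma\}$.
- (b) $\|Q\|,\|R\|\le C_0$ and $R\succeq\mu I$.
- (c) Starting states have norm at most 1 and may be chosen adversarially.
- (d) Each $w_t$ is independent of the past, has mean zero and satisfies $\|w_t\|\le C_w$.

This is the assumption of [1] with three adjustments. We state the gain bound, which their proofs use in the form $\|z_t\|\le1+\gamma$. We treat $\mu$ as a constant. We do not require controllability.

The notation $\widetilde O$, $\widetilde\Theta$ hides these constants and powers of $\ln T$. We write $\|\Theta\|_V^2=\operatorname{tr}(\Theta^\top V\Theta)$ and assume $0<\epsilon\le1$ throughout.

### B. Differential Privacy with Returning Users

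A *schedule* assigns each episode to a user. It is fixed in advance, is not private, and is revealed as the users arrive. The *load* of a user is her total number of steps. We list the loads as $M_1\ge M_2\ge\cdots$, padded with zeros. The setting of [1] is $M_1=\dots=M_K=H$, which we call *unique users*.

For $a\ge1$, define
$$\Psi(a)=\sqrt T+\sum\nolimits_{i\le a}\sqrt{M_i}.$$
Then $\Psi(a)\le2\sqrt{aT}$, and $\Psi(a')\le(2a'/a)\Psi(a)$ for $a'\ge a$.

As in [1], a user's data is her *response rule*. It determines each state she reports from the controls she has received so far.

**Definition 1 (JDP).** An agent $\mathcal M$ is $(\epsilon,\delta)$-JDP if, for every user $i$, all tuples of rules $v,v'$ that differ only for user $i$, and all events $\mathcal U$,
$$\mathbb P[\mathcal M_{-i}(v)\in\mathcal U]\le e^\epsilon\,\mathbb P[\mathcal M_{-i}(v')\in\mathcal U]+\delta .$$
Here $\mathcal M_{-i}$ lists the controls given to all users other than $i$. The case $\delta=0$ is *pure* JDP.

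We use two standard mechanisms with a budget $\epsilon_1$ [2, Sections 3.4 and 3.6].

- The *exponential mechanism* draws from a finite set $\mathcal C$ with probability proportional to $e^{-\epsilon_1S/2}$, where $S$ is a score. With probability $1-\alpha$, the drawn score is within $2\ln(|\mathcal C|/\alpha)/\epsilon_1$ of the minimum.
- *AboveThreshold* reads up to $T$ scores and stops with an alarm when one appears to exceed a threshold. With probability $1-\alpha$, all its comparisons are correct up to $8\ln(2T/\alpha)/\epsilon_1$.

For both, changing every score by at most 1 changes the probability of any output by a factor of at most $e^{\epsilon_1}$.

## III. Lower Bounds

### A. Learning Alone

Our hard systems are a bounded-noise, multi-input version of the example of Cassel, Cohen and Koren [13]; see also [12]. Take $n=1$, $Q=1$, $R=I_d$, starting states equal to 1, and
$$x_{h+1}=\tfrac12x_h+b^\top u_h+w_h,\qquad\|b\|\le\tfrac14 .$$
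The noise has density $f(w)=4\cos^2(2\pi w)$ on $[-\frac14,\frac14]$. The system is controllable whenever $b\ne0$. For $n>1$, we append coordinates that stay zero.

By (1), the gains are $K_h=-k_h(b)\,b$, where $k_H=0$ and
$$k_h=\frac{P_{h+1}}{2(1+P_{h+1}\|b\|^2)},\qquad P_h=1+\frac{k_h}2 .$$
Induction gives $1\le P_h\le\frac43$ and $0\le k_h\le\frac23$. So Assumption 1 holds with $C_A=\frac12$, $C_B=C_w=\frac14$ and $\gamma=1$. The differences $D_h=k_h(0)-k_h(b)$ satisfy $0\le D_h\le\frac14D_{h+1}+\frac89\|b\|^2$. Hence, for $h<H$,
$$k_h(0)\ge\tfrac12,\qquad|k_h(0)-k_h(b)|\le2\|b\|^2.\tag{3}$$

Let $\eta\le\frac1{16}$ be a small universal constant, and let $\Delta^2\le\eta/d$. Under our prior $\pi$, the coordinates of $b$ are independent with density $\Delta^{-1}\cos^2(\frac{\pi b_j}{2\Delta})$ on $[-\Delta,\Delta]$. Thus $\|b\|^2\le d\Delta^2\le\eta$.

Write $L_t=\|u_t+k_h(b)x_tb\|^2$ for the loss in (2). Call a step *excited* if $h<H$ and $|x_t|\ge\frac1{64}$. For a block of whole episodes with $M$ steps, define
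$$\mathcal E=\Big\{\sum\nolimits_tL_t\le\eta Md\Delta^2\Big\},\qquad\mathcal G=\{\text{at least }M/4\text{ steps are excited}\}.$$
At least $M/2$ steps have $h<H$. Since $f\le4$, each of them fails to be excited with probability at most $\frac18$. Markov's inequality gives $\mathbb P[\mathcal G]\ge\frac34$ for every agent.

**Lemma 1 (Strong converse).** *Suppose that the agent enters the block with no information about $b\sim\pi$. Then $\mathbb P[\mathcal E\cap\mathcal G]\le e^{-3d}$ in each of the following cases.*

- *(a) $\Delta^2=\min\{M^{-1/2},\eta/d\}$.*
- *(b) $\Delta^2=\eta/d$, and the agent uses linear gains chosen before the block.*

A bound on expected loss would not be enough below, because help from other users can inflate a probability exponentially in their number.

### B. Learning Privately

Let $\varphi(M)=\min\{M,d\sqrt M\}$. For $0\le\delta\le\epsilon/4$, let
$$N_0=1+\Big\lfloor\frac{\min\{d,\ \ln(\epsilon/(4\delta))\}}\epsilon\Big\rfloor .$$

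**Theorem 1 (Regret lower bound).** *There is a universal $c>0$ for which the following hold.*

*(a) Fix any loads, and let the users arrive one after another, heaviest first. Every $(\epsilon,\delta)$-JDP agent has, on some system of Section III-A,*
$$\mathcal R\ \ge\ c\max\Big\{\varphi(T),\ \max_{j\le N_0}j\,\varphi(M_j)\Big\}.$$
*In particular, if $K\ge N_0d^2$, some schedule forces $\mathcal R\ge c\,d\sqrt{N_0KH/2}$.*

*(b) With unique users, every $(\epsilon,\delta)$-JDP agent that chooses linear gains at the start of each episode has $\mathcal R\ge cH\min\{K,N_0\}$ on some such system.*

**Proof.** We combine Lemma 1 with group privacy, as in packing arguments [15]. Fix $j\le N_0$ with $M_j>0$. Put $M=M_j$ and take $\Delta$ as in Lemma 1(a). For a user $i\le j$, consider the block of her first $M$ steps.

Condition on $b$ and on all the noise. Every user is now a deterministic response rule, and $\mathcal E\cap\mathcal G$ is an event about the controls given to user $i$. Replace users $1,\dots,i-1$, one at a time, by the rule with $b=0$ and zero noise. Denote the resulting law by $\mathbb P'$. Applying Definition 1 once per replacement, and then averaging over $b$ and the noise, gives
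$$\mathbb P[\mathcal E\cap\mathcal G]\le e^{(i-1)\epsilon}\big(\mathbb P'[\mathcal E\cap\mathcal G]+\delta/\epsilon\big).$$
Under $\mathbb P'$, the agent enters the block with no information about $b$. By Lemma 1 and the choice of $N_0$, the right side is at most $e^{-2d}+\frac14<0.39$. Hence $\mathbb P[\mathcal E^c]\ge\frac34-0.39>\frac13$.

The expected loss of user $i$ is therefore at least $\eta Md\Delta^2/3\ge\eta^2\varphi(M)/3$. Summing over $i\le j$ and using (2) bounds the $\pi$-average of the regret, and hence the regret for some $b\ne0$.

The term $\varphi(T)$ follows from Lemma 1(a) with $M=T$ and no replacement. For the last claim of (a), divide the episodes as evenly as possible among $N_0$ users. For (b), repeat the argument with $M=H$ and Lemma 1(b). ∎

It remains to prove the lemma. We adapt Arimoto's strong converse for channel coding [14] to inputs chosen with feedback.

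**Proof (Lemma 1).** Fix the agent's randomness. The states and controls are then causal functions of the observations $y=(y_1,\dots,y_M)$, where $y_t=b^\top u_t+w_t$. Let $\mathcal B_y$ be the set of $b$ for which the trajectory given by $y$ satisfies $\mathcal E\cap\mathcal G$. Below, $C$ denotes universal constants that do not depend on $\eta$.

*Step 1: one trajectory suits few systems.* If $b\in\mathcal B_y$, at least $M/8$ excited steps have $L_t\le8\eta d\Delta^2$. By (3), each such step places $b$ in the ball with center $-u_t/(k_h(0)x_t)$ and radius $368\sqrt{\eta d}\,\Delta$.

The prior density is at most $\Delta^{-d}$, and a ball of radius $r\sqrt d$ has volume at most $(r\sqrt{2\pi e})^d$. Applying Markov's inequality to the number of balls that contain $b$ gives
$$\pi(\mathcal B_y)\le8(C\sqrt\eta)^d.\tag{4}$$
In case (b), the centers are determined by the gains, which do not depend on $b$. The same count then bounds $\mathbb P[\mathcal E\cap\mathcal G]$ by $8(C\sqrt\eta)^d$, which suffices for small $\eta$. We continue with case (a).

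*Step 2: a successful agent spends little energy.* Let $v_t=u_t+k_h(b)x_tb$, so that $L_t=\|v_t\|^2$. Let $\|\cdot\|_2$ denote the Euclidean norm over the whole block. The dynamics give
$$|x_t|\le1+\tfrac12|x_{t-1}|+\tfrac14\|v_{t-1}\| .$$
On $\mathcal E$, this implies $\|x\|_2\le3\sqrt M$, and so $\|u\|_2\le\|v\|_2+\frac23\|b\|\|x\|_2\le3\sqrt{Md}\,\Delta$.

Modify the agent to play zero from the first step at which this bound would be broken. This cannot decrease $\mathbb P[\mathcal E\cap\mathcal G]$. We may therefore assume that $\sum_t\|u_t\|^2\le9Md\Delta^2$ always.

*Step 3: one observation.* We claim that for a real random variable $\vartheta$ with $s=\|\vartheta-\mathbb E\vartheta\|_{L^4}$,
$$\int\big(\mathbb Ef(y-\vartheta)^2\big)^{1/2}dy\le1+Cs^2.\tag{5}$$
Assume $\mathbb E\vartheta=0$. For each real $y$, put $X=\sqrt{f(y-\vartheta)}$, $m=\mathbb EX$ and $a=\|X-m\|_{L^4}$. Then
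$$\mathbb EX^4\le m^4+6m^2a^2+4ma^3+a^4\le(m^2+4a^2)^2 .$$
We have $\int m^2dy\le\int\mathbb EX^2dy=1$, and $a\le2\|X-\sqrt{f(y)}\|_{L^4}$. Since $\sqrt f$ is $4\pi$-Lipschitz, $a\le8\pi s$. If $|y|>1$, then $f(y)=0$ and $X\le2\cdot\mathbf 1\{|\vartheta|\ge|y|/2\}$, so $a\le8s/|y|$. Thus $\int a^2dy\le Cs^2$, which proves (5).

*Step 4: all observations.* Let $Z_0=1$ and
$$Z_t=\int\pi(b)\prod_{t'\le t}f(y_{t'}-b^\top u_{t'})^2\,db .$$
When $Z_t>0$, let $\nu_t$ be the probability density proportional to the integrand. Since $f$ is log-concave and $\nabla^2(-\ln\pi)\succeq\Delta^{-2}I$, we have $\nabla^2(-\ln\nu_t)\succeq\Delta^{-2}I$ on a convex support.

The Brascamp–Lieb inequality [16] then states that $\operatorname{Var}_{\nu_t}g\le\Delta^2\,\mathbb E_{\nu_t}\|\nabla g\|^2$ for smooth $g$. Apply it under $\nu_{t-1}$, first to $\vartheta=b^\top u_t$ and then to $(\vartheta-\mathbb E\vartheta)^2$. This gives $s^4\le5\Delta^4\|u_t\|^4$. By (5),
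$$\int Z_t^{1/2}\,dy_t\le Z_{t-1}^{1/2}\exp(C\Delta^2\|u_t\|^2).$$
Integrating out $y_M,\dots,y_1$ in turn yields $\int Z_M^{1/2}\exp(-C\Delta^2\sum_t\|u_t\|^2)\,dy\le1$. Step 2 and $M\Delta^4\le1$ now give $\int Z_M^{1/2}dy\le e^{9Cd}$.

Finally, by Cauchy–Schwarz and (4),
$$\mathbb P[\mathcal E\cap\mathcal G]=\int\!\!\int_{\mathcal B_y}\pi(b)\prod_tf(y_t-b^\top u_t)\,db\,dy\le\int\sqrt{\pi(\mathcal B_y)Z_M}\,dy\le\sqrt8\,(C\sqrt\eta)^{d/2}e^{9Cd}.$$
This is at most $e^{-3d}$ when $\eta$ is small. ∎

## IV. Probing-Based Control

We now build an agent that matches Theorem 1(a). It acts optimally for an estimated model and occasionally stops to probe the system.

### A. Adaptive Control with Changing Models

Let $\ell=\min\{H,\lceil\ln T/(1-C_A)\rceil\}$. Split every episode into *windows* with lengths in $[\ell,2\ell)$. Define the truncated impulse response
$$\Gamma(\Theta)=[B,AB,\dots,A^{\ell-1}B],\qquad\Gamma_*=\Gamma(\Theta_*).$$

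As in [17], we estimate it with random signs. In a *probe* window starting at position $h$, the agent draws $\xi$ uniformly from $\{\pm1\}^d$. It plays $\gamma\xi/\sqrt d$, plays zero for the rest of the window, and records
$$Y=\tfrac{\sqrt d}\gamma\,[x_{h+1}\xi^\top,\dots,x_{h+\ell}\xi^\top].$$
Outside probes, it plays $u_t=K_h(\widetilde\Theta_t)x_t$ for a model $\widetilde\Theta_t\in\mathcal S$ computed from the past.

Under Assumption 1, such an agent keeps $\|x_t\|\le1$ and $\|u_t\|\le\gamma$. Therefore $\|Y\|_F\le d\sqrt\ell/\gamma$. The conditional mean of $Y$ at the start of its window is $\Gamma_*$.

Call a step *irregular* if it lies in a probe, or if it follows a non-probe step of the same episode that used a different model. Let $N_{\rm irr}$ count the irregular steps.

**Lemma 2 (Regret under changing models).** *With the sum taken over non-probe steps,*
$$\mathcal R\le O(\ell)\cdot\mathbb E\Big[1+N_{\rm irr}+\sum\nolimits_t\Big(\|\Gamma(\widetilde\Theta_t)-\Gamma_*\|_F^2+\|(\widetilde\Theta_t-\Theta_*)^\top z_t\|^2\Big)\Big].$$

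Certainty equivalence is known to have a loss quadratic in the parameter error [18]. We need the form above because Assumption 1 allows degenerate noise, so $A_*$ need not be identifiable.

**Proof.** Fix an episode. Let $\mathbb E_h$ condition on everything up to and including the choice of $u_h$. Put $G_j=A_*^jB_*$ and
$$g_h=Ru_h+\sum_{j=0}^{H-h-1}G_j^\top Q\,\mathbb E_hx_{h+j+1}.$$
For fixed noise, the episode cost is quadratic in the controls, with Hessian at least $2\mu I$. The conditional mean of its gradient in $u_h$ is $2g_h$.

Let $u_h^*$ be the controls of the optimal policy under the same noise. Since $u_h-u_h^*$ is determined at time $h$, the regret of the episode is at most
$$\sum\nolimits_h\mathbb E\big[2\langle g_h,u_h-u_h^*\rangle-\mu\|u_h-u_h^*\|^2\big]\le\mu^{-1}\sum\nolimits_h\mathbb E\|g_h\|^2 .$$

At a probe step, $\|g_h\|=O(1)$. At any other step $h$, mark the quantities of the model in use with tildes. For $m\ge h$, put $v_m=x_{m+1}-w_m-(\widetilde A+\widetilde B\widetilde K_m)x_m$. By (1),
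$$Ru_h=-\widetilde B^\top\widetilde P_{h+1}(x_{h+1}-w_h-v_h),\qquad Qx_m=\widetilde P_mx_m-\widetilde A^\top\widetilde P_{m+1}(x_{m+1}-w_m-v_m).$$
Multiply the second identity by $\widetilde G_{m-h-1}^\top$, sum over $h<m\le H$, and add the first. The state terms on the right telescope, and we obtain
$$g_h=\sum_{j=0}^{H-h-1}\mathbb E_h\Big[\widetilde G_j^\top\widetilde P_{h+j+1}v_{h+j}+(G_j-\widetilde G_j)^\top Qx_{h+j+1}\Big].$$

Here $\|G_j\|,\|\widetilde G_j\|\le C_A^j$ and $\|\widetilde P_m\|\le C_0/(1-C_A^2)$. Terms with $j\ge\ell$ occur only when $\ell<H$, and then $C_A^\ell\le1/T$. Thus
$$\|g_h\|^2=O\Big(\sum\nolimits_jC_A^j\,\mathbb E_h\|v_{h+j}\|^2+\ell\,\|\Gamma(\widetilde\Theta)-\Gamma_*\|_F^2+1/T\Big).$$
If no step in $(h,h+j]$ is irregular, then $v_{h+j}=(\Theta_*-\widetilde\Theta)^\top z_{h+j}$, the prediction error at step $h+j$. Otherwise we use $\|v_{h+j}\|\le2$. Each irregular step lies in $(h,h+j]$ for at most $j$ values of $h$, and $\sum_j(j+1)C_A^j=O(1)$. Summing over steps and episodes proves the lemma. ∎

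### B. Private Control

Our algorithm, Private-Probe-RL, controls the two errors in Lemma 2 separately. Probes give a confidence set for $\Gamma_*$, and a model that predicts well is then selected from that set.

The algorithm takes a tuning parameter $\kappa$. With a large constant $C_1$ and a still larger constant $C_2$, put
$$\Lambda=\lceil\log_2T\rceil+1,\quad\rho=C_1d\sqrt{\ell\Lambda},\quad\omega=C_2nd\ell\Lambda^4,\quad N=\lceil16\omega/\epsilon\rceil,\quad\Pi=d\kappa+32\omega,$$
$$\beta=C_1n(n+d)\Lambda,\quad J=\lceil C_1(n+d)\Lambda\rceil,\quad\epsilon_1=\epsilon/(16J),\quad\sigma=\beta/\epsilon_1 .$$
Models come from a Frobenius $T^{-3}$-net $\mathcal N\subset\mathcal S$ with $\ln|\mathcal N|=O(n(n+d)\Lambda)$. If a confidence set below is empty, it is replaced by $\mathcal N$.

**Shared and solo users.** Every user starts as *shared*. Phase $e=0,1,\dots$ lasts for $W_e=2^{e+1}N$ windows of shared users. Once a user has had $2^e$ windows in phase $e$, she is *solo* for good. There are at most $\Lambda$ phases and $2N\Lambda$ solo users. Phases and roles depend only on the schedule.

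A solo user's $j$-th solo window is a probe if she has had fewer than $d\sqrt j$ solo probes. After $m$ such probes with mean $\bar Y$, her confidence set is
$$\{\Theta\in\mathcal N:\|\Gamma(\Theta)-\bar Y\|_F\le\rho/\sqrt m+1/T\}.$$

A shared window in phase $e$ is a probe with probability $q=\min\{1,\Pi/W_e\}$, independently of everything else. Shared users have a common confidence set $\mathcal C_e$, starting from $\mathcal C_0=\mathcal N$.

**The common confidence set.** At the end of phase $e$, discard the $N$ users with the most windows in that phase. Suppose that the retained users have $W$ windows in total, and that the largest count among them is $\tau$. Then
$$W\ge W_e/2,\qquad\tau\le W/N,\qquad N\sqrt\tau\le\Psi(N).\tag{6}$$
Define
$$p=\min\{1,q\tau\},\quad\epsilon_0=\min\Big\{1,\frac\epsilon{8\Lambda p}\Big\},\quad\bar m=C_1\Lambda(1+q\tau),\quad\bar r=\rho\,\frac{2\sqrt{qW}+\omega+N\sqrt{q\tau}}{qW}.$$

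We clip each user's contribution, as in [9], and shrink the clipping radius iteratively, as in [19]. Start from $\widehat\Gamma_0=0$ and $r_0=\rho$. For $0\le j<\Lambda$, set $\lambda_j=\bar mr_j+\rho\sqrt{\bar m}$, $r_{j+1}=r_j/2+\bar r$, and
$$\widehat\Gamma_{j+1}=\widehat\Gamma_j+\frac1{qW}\Big(\zeta_j+\sum_{i\text{ retained}}\operatorname{clip}_{\lambda_j}\Big(\sum_{Y\text{ of }i}(Y-\widehat\Gamma_j)\Big)\Big).\tag{7}$$
The inner sum runs over the shared probes of user $i$ in this phase. Clipping is projection onto the Frobenius ball of radius $\lambda_j$. The noise $\zeta_j$ has density proportional to $\exp(-\epsilon_0\|\zeta\|_F/(\Lambda\lambda_j))$. The next confidence set is
$$\mathcal C_{e+1}=\{\Theta\in\mathcal N:\|\Gamma(\Theta)-\widehat\Gamma_\Lambda\|_F\le r_\Lambda+1/T\}.$$

**The public model.** One user may contribute most of the Gram matrix, so we cannot perturb that matrix as in [1]. We instead score a model by roughly how many users must be ignored for it to fit, in the spirit of inverse sensitivity [20].

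For a set $U$ of users, let $V_t^U=I+\sum z_sz_s^\top$, summed over the steps $s<t$ of users outside $U$. Let $\widehat\Theta_t^U$ be the corresponding ridge estimate of $\Theta_*$. Define
$$F_t(\Theta,U)=\frac{\|\Theta-\widehat\Theta_t^U\|^2_{V_t^U}}\beta,\qquad S_t(\Theta)=\min_U\max_{U'\supseteq U}\big\{2|U|-|U'|+F_t(\Theta,U')\big\}.$$

The public model $\bar\Theta$ changes in *rounds*. A round starts by drawing $\bar\Theta$ from the current $\mathcal C_e$, using the exponential mechanism with score $S_t$. At each later step, AboveThreshold compares $S_t(\bar\Theta)$ with $(6J+14)\sigma$. Both mechanisms use budget $\epsilon_1$. An alarm or a new phase starts a new round. If $2J$ rounds have ended, the model is frozen and testing stops. Similar uses of AboveThreshold to trigger rare updates appear in [21], [7].

**Each user's model.** Let $V_{t,i}$ and $\widehat\Theta_{t,i}$ be the ridge statistics of user $i$'s own past steps. She uses the public model until she turns solo or *rejects* it. A rejection occurs when $\|\bar\Theta-\widehat\Theta_{t,i}\|^2_{V_{t,i}}>9\beta$ at one of her non-probe steps.

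From then on she is *detached*. She uses the point of her confidence set that is closest to $\widehat\Theta_{t,i}$ in the $V_{t,i}$-norm. This point is recomputed only when her confidence set has changed or $\det V_{t,i}$ has doubled.

> **Algorithm 1: Private-Probe-RL**
>
> **Input:** $K,H,\epsilon,\kappa$. At each step $t$, belonging to user $i$:
> 1. If a phase has just ended, compute the new common confidence set by (7).
> 2. Test the public model, and start a new round if required.
> 3. If a window is starting, decide whether it is a probe.
> 4. In a probe, play the probing control. Otherwise update the model $\widetilde\Theta_t$ of user $i$ and play $K_h(\widetilde\Theta_t)x_t$.

## V. Privacy and Regret Guarantees

### A. Privacy Guarantee

**Theorem 2 (Privacy).** *For every schedule and every $\kappa>0$, Private-Probe-RL is $(\epsilon,0)$-JDP.*

The proof uses the billboard argument [22]. It also uses the fact that exploration hidden from other users amplifies JDP, which Luu [8] exploits for bandits.

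**Proof.** We first show that erasing the data of user $i$ changes $S_t(\Theta)$ by at most 1. Write
$$S_t(\Theta)=\min_U\{|U|+\phi(U)\},\qquad\phi(U)=\max_{U'\supseteq U}\{F_t(\Theta,U')-|U'\setminus U|\}.$$
Erasure replaces $\phi(U)$ by $\phi(U\cup\{i\})$. Since $\phi(U\cup\{i\})\le\phi(U)+1$, the score rises by at most 1. Since $|U\cup\{i\}|\le|U|+1$, it falls by at most 1.

Let the transcript $o$ consist of all iterates (7), all public models and all answers of AboveThreshold. A user's *coins* are her probe decisions and sign vectors. Her trajectory is a causal function of $o$, her coins and her rule.

Fix the coins and rules of everyone except user $i$. Given her coins as well, the density of $o$ is the product of the densities of the individual mechanisms, evaluated on these trajectories. Let $f_0(o)$ be the same product with her data erased from all scores and clipped sums. It depends on neither her rule nor her coins.

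Relative to $f_0$, the rounds contribute a factor within $e^{\pm4J\epsilon_1}=e^{\pm\epsilon/4}$. The iterates of a phase contribute a factor of exactly 1, unless she is retained and has a shared probe in that phase. In that case the factor is within $e^{\pm\epsilon_0}$. This case has probability at most $p$, independently across phases.

We have $\epsilon_0\le1$ in each phase and $\sum_{\rm phases}p\epsilon_0\le\epsilon/8$. After averaging over her coins, the density of $o$ divided by $f_0(o)$ is therefore at most
$$e^{\epsilon/4}\prod\nolimits_{\rm phases}(1+2p\epsilon_0)\le e^{\epsilon/2}.$$
By Jensen's inequality, it is at least $e^{-\epsilon/2}$. Any two of her rules thus give densities within a factor $e^\epsilon$. The other users' controls are functions of $o$ and of what we fixed, which proves the claim. ∎

### B. Regret Guarantee

**Theorem 3 (Private regret).** *Under Assumption 1, for every schedule with $\Psi(nd/\epsilon)\le\kappa$, Private-Probe-RL satisfies*
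$$\mathcal R=\widetilde O\big(d\kappa+n^2(n+d)^6/\epsilon\big).$$
*In particular, $\kappa=2\sqrt{ndKH/\epsilon}$ is valid for all schedules at once.*

**Proof.** We bound the terms of Lemma 2. Each concentration event below fails with probability $O(1/T)$. The bracket in Lemma 2 is always $O(T\ell)$, so failures contribute $\widetilde O(1)$.

Let $\Theta^\circ$ be the net point nearest to $\Theta_*$. Then $\|\Gamma(\Theta^\circ)-\Gamma_*\|_F\le\ell^2T^{-3}\le1/T$. Every Gram matrix $V$ in use satisfies $\|\Theta^\circ-\Theta_*\|_V^2\le\beta$ and $1\le\det V<2^J$. Also, $\Psi(2N\Lambda)=\widetilde O(\kappa)$.

*Step 1: the confidence sets contain $\Theta^\circ$.* By [23, Theorem 3.5], a sum of $m$ Hilbert-space martingale differences of norm at most $a$ has norm at most $a\sqrt{2m\ln(2/\alpha)}$ with probability $1-\alpha$. Condition on the probe decisions, and apply this bound to:

- each prefix of a user's solo probes;
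- each user's shared probes in a phase;
- all retained probes of a phase.

A union bound shows that every such sum of $m$ terms $Y-\Gamma_*$ has norm at most $\rho\sqrt m$. In particular, the solo confidence sets contain $\Theta^\circ$.

Now fix a completed phase. By (6), $qW\ge\min\{N,\Pi/2\}\ge16\omega$. By Chernoff bounds, each retained user has at most $\bar m$ probes, and their total $\widehat m$ satisfies $|\widehat m-qW|\le qW/4$.

The norm $\|\zeta_j\|_F$ is distributed as a sum of $nd\ell$ independent exponential variables with mean $\Lambda\lambda_j/\epsilon_0$. With high probability it is therefore $O(nd\ell\Lambda^2\lambda_j/\epsilon_0)$. We also have
$$1/\epsilon_0\le1+8\Lambda p/\epsilon,\qquad p(1+q\tau)\le2q\tau,\qquad p\sqrt{1+q\tau}\le\sqrt{2q\tau}.$$
Together with (6), these give
$$\|\zeta_j\|_F\le\omega\Big(1+\frac{q\tau}\epsilon\Big)r_j+\omega\rho\Big(1+\frac{\sqrt{q\tau}}\epsilon\Big)\le\frac{qW}8r_j+\rho\big(\omega+N\sqrt{q\tau}\big).$$

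Suppose that $\|\widehat\Gamma_j-\Gamma_*\|_F\le r_j$, which holds for $j=0$. Then no clipping occurs in (7), and
$$\widehat\Gamma_{j+1}-\Gamma_*=\Big(1-\frac{\widehat m}{qW}\Big)(\widehat\Gamma_j-\Gamma_*)+\frac{\zeta_j+\sum(Y-\Gamma_*)}{qW}.$$
The norm of the right side is at most $\frac38r_j+\bar r\le r_{j+1}$. By induction, $\Theta^\circ\in\mathcal C_{e+1}$. Moreover, $r_\Lambda\le\rho/T+2\bar r$.

*Step 2: the score tracks the true error.* By [24, Theorem 2], with probability $1-\alpha$, a given column of a ridge estimate has $V_t$-norm error at most $1+\sqrt{\ln\det V_t+2\ln(1/\alpha)}$ for all $t$. Take a union bound over columns, users and sets $U$, giving the set $U$ failure probability $T^{-1}(2K)^{-|U|-1}$. For all $t$, $U$ and $i$, we obtain
$$\|\widehat\Theta_t^U-\Theta_*\|^2_{V_t^U}\le\beta(|U|+1)/2,\qquad\|\widehat\Theta_{t,i}-\Theta_*\|^2_{V_{t,i}}\le\beta.\tag{8}$$

Define the ideal counterparts of $F_t$ and $S_t$ by
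$$F_t^*(\Theta,U)=\|\Theta-\Theta_*\|^2_{V_t^U}/\beta,\qquad S_t^*(\Theta)=\min_U\{|U|+F_t^*(\Theta,U)\}.$$
By (8), each of $F_t(\Theta,U)$ and $F^*_t(\Theta,U)$ is at most twice the other plus $|U|+1$. Since $F_t^*$ does not increase as $U$ grows,
$$S_t\le2S_t^*+1,\qquad S_t^*\le2S_t+1.\tag{9}$$
In particular, $S_t(\Theta^\circ)\le3$. Hence, with high probability, every public model has score at most $\sigma$ when drawn, and every threshold comparison is correct up to $\sigma$.

*Step 3: there are fewer than $J$ alarms.* We use the elementary fact that $0\prec V\preceq V'$ implies
$$V'\preceq(\det V'/\det V)\,V.\tag{10}$$
Suppose that $J$ rounds end in alarms. By (9), each of their models has $S_t^*\le3\sigma$ when drawn and $S_t^*\ge(3J+6)\sigma$ at its alarm.

Let $U$ be the union of the sets attaining $S_t^*$ at these $J$ draws, so that $|U|\le3J\sigma$. For this single set $U$, each model has $F_t^*\le3\sigma$ when drawn and $F_t^*\ge6\sigma$ at its alarm. By (10), $\det V_t^U$ at least doubles in each of the $J$ rounds. This contradicts $\det V_t^U<2^J$.

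Since $\Lambda\le J$, the public model is never frozen. It therefore always lies in the current $\mathcal C_e$.

*Step 4: probes and impulse-response errors.* The expected number of shared probes is at most $\Lambda\Pi$.

A solo user with load $M$ has at most $d\sqrt M+1$ solo probes. If her $j$-th solo window is not a probe, her model has $\|\Gamma(\widetilde\Theta_t)-\Gamma_*\|_F^2=\widetilde O(d/\sqrt j)$. These errors sum to $\widetilde O(d\sqrt M)$. All solo users together contribute $\widetilde O(d\,\Psi(2N\Lambda))=\widetilde O(d\kappa)$.

The shared windows of phase 0 contribute $\widetilde O(N)$. Phase $e+1$ has a non-probe shared window only if $W_{e+1}>\Pi$. In that case, the parameters of phase $e$ satisfy $qW\ge\Pi/4$ and $qW_{e+1}\le2\Pi$. Also $W_{e+1}\le2T$, because phase $e$ was completed. By (6),
$$W_{e+1}\bar r^2=O\Big(\rho^2\Big(\frac T\Pi+\frac{\omega^2T}{\Pi^2}+\frac{\Psi(N)^2}\Pi\Big)\Big)=\widetilde O(d\kappa+\omega^2).$$
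By Step 1, models in $\mathcal C_{e+1}$ have impulse-response error $O(\bar r+\rho/T)$. The total for this step is thus $\widetilde O(d\kappa+\omega^2+N)$.

*Step 5: prediction errors and model changes.* We first bound the error of any single user. By (8), a public model that she does not reject satisfies $\|\bar\Theta-\Theta_*\|^2_{V_{t,i}}\le16\beta$. If she is detached, comparison with $\Theta^\circ$ gives the bound $9\beta$ when her model is computed. By (10), the bound $18\beta$ holds while it is in use. In all cases,
$$\|(\widetilde\Theta_t-\Theta_*)^\top z_t\|^2\le18\beta\,z_t^\top V_{t,i}^{-1}z_t .$$
The elliptical potential lemma [24, Lemma 11] bounds the sum of $\min\{1,z_t^\top V_{t,i}^{-1}z_t\}$ over her steps by $2\ln\det V_{T+1,i}$. Since $\|z_t\|=O(1)$, her total squared prediction error is $O(\beta J)$, whatever her load.

We next show that few users need this bound. Fix a round with model $\bar\Theta$, and let $t$ be the last step at which that model is in force. By (9), $S_t^*(\bar\Theta)=O(J\sigma)$. So there is a set $U$ of $O(J\sigma)$ users with
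$$\sum_{i\notin U}\mathrm{err}_i=O(\beta J\sigma),\qquad\mathrm{err}_i:=\sum_{s<t,\ s\text{ a step of }i}\|(\bar\Theta-\Theta_*)^\top z_s\|^2.\tag{11}$$
By (8), a user who rejects $\bar\Theta$ has $\mathrm{err}_i\ge4\beta-\|\bar\Theta-\Theta_*\|_F^2\ge\beta$. Hence $O(J\sigma)$ users reject it.

Call a user *exceptional* if she turns solo, rejects a model, or lies in the set $U$ of some round. There are $O(J^2\sigma+N\Lambda)$ exceptional users, each with total error $O(\beta J)$. All other users always use the public model. Their errors are bounded by (11), plus $O(1)$ for the last step of each round. The total squared prediction error is therefore
$$O\big(\beta J(J^2\sigma+N\Lambda)\big)=\widetilde O\big(n^2(n+d)^6/\epsilon\big).$$

Finally, an irregular step outside probes is caused by a new round, a detachment or a doubled determinant. There are at most $2J$ rounds, and each exceptional user has at most $J+1$ events of the other two kinds. These steps obey the same bound. Substituting Steps 4 and 5 into Lemma 2 completes the proof. ∎

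### C. Minimax Rates

**Corollary 1 (Minimax regret).** *Fix $n$, and take the costs and constants of Section III-A. The minimax regret of $(\epsilon,\delta)$-JDP agents is as follows.*

| Regime | Schedules | Minimax regret |
|---|---|---|
| fixed $d$, $\delta\le\epsilon/11$ | all with loads $M_1\ge M_2\ge\cdots$ | $\widetilde\Theta\big(\sqrt{KH}+\sum_{i\le1/\epsilon}\sqrt{M_i}\big)$ |
| fixed $d$, $\delta\le\epsilon/11$ | all, with $K\ge1/\epsilon$ | $\widetilde\Theta\big(\sqrt{KH/\epsilon}\big)$ |
| any $d$, $\delta\le\epsilon e^{-d}/4$ | all, with $K\ge2d^9/\epsilon$ | $\widetilde\Theta\big(d^{3/2}\sqrt{KH/\epsilon}\big)$ |
| any $d$, $\delta\le\epsilon e^{-d}/4$ | unique users, $H\ge d^8$, $K\ge2d/\epsilon$ | $\widetilde\Theta\big(d\sqrt{KH}+d^2\sqrt H/\epsilon\big)$ |

**Proof.** In the first two rows, $N_0>1/\epsilon$. The first lower bound follows from Theorem 1(a), since $\varphi(M)\ge\sqrt M$ and
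$$\sum\nolimits_{i\le1/\epsilon}\sqrt{M_i}\le(1+\ln T)\max_{j\le1/\epsilon}j\sqrt{M_j}.$$
For the second, divide the episodes as evenly as possible among $\lfloor1/\epsilon\rfloor$ users. In the last two rows, $d/\epsilon<N_0\le2d/\epsilon$, and Theorem 1(a) applies directly.

For the upper bounds, use Theorems 2 and 3. Take $\kappa=\Psi(nd/\epsilon)$ in the first and last rows, and $\kappa=2\sqrt{ndT/\epsilon}$ in the other two. The additive term of Theorem 3 is dominated under the stated conditions, except in the first row when there are fewer than $1/\epsilon$ users. In that case, make every user solo from the start and release nothing. The single-user bounds in Steps 4 and 5 then give regret $\widetilde O(\sum_i\sqrt{M_i})$. ∎

## VI. Conclusion

We have shown that joint privacy in LQ control costs as much as making the heaviest users learn on their own. For the unique users of [1], the optimal rate in fixed dimension is $\sqrt{KH}+\sqrt H\min\{K,1/\epsilon\}$, and gains fixed for a whole episode cannot attain it in general. Without uniqueness, the rate $\sqrt{K/\epsilon}$ of [1] is both attainable and optimal. We have not determined the dependence on $n$, or on $d$ when $\delta\gg\epsilon e^{-d}$. Whether a polynomial-time algorithm attains these rates is also open.
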